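# Stochastic Distributed Charging of Fixed-Rate Electric Vehicles with a Logarithmic Sub-Optimality Gap per Time Slot

Claude

*Autonomous unpublished manuscript*

**Abstract**—When electric vehicles (EVs) charge at a fixed rate and without interruption, flattening the total demand is a discrete optimization problem. Consider $N$ EVs, $T$ time slots, rates at most $\rho$ and charging lengths at most $\ell$. The protocol of Gan, Topcu and Low guarantees a sub-optimality gap of $2\rho^2\ell N$ in the squared norm of the demand, and Shapley–Folkman arguments give $O(\rho^2\ell\min\{N,T\})$.

We give a stochastic protocol whose every output has gap at most $4\rho^2T\ln(1+\ell\min\{N,T\}/T)+\rho^2$. It exchanges the same kind of messages, but it keeps memory between iterations and lets the transformer settle the start times of at most $T-1$ EVs. It stops after $O(T\log NT)$ iterations in expectation. If the average EV requests a fixed fraction of the energy $\rho T$, the sub-optimality ratio is $O(\log N/N^2)$ uniformly in $T$. Measured against the convex relaxation, the gap bound is tight up to a constant. Measured against the discrete optimum, no polynomial-time algorithm improves its dependence on $T$ by more than a factor $O(\log\log T)$, under the exponential time hypothesis.

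**Index Terms**—distributed control, electric vehicle charging, discrepancy, hardness of approximation.

## Notation

| Symbol | Meaning |
|---|---|
| $n$, $t$ | EV index, $n=1,\dots,N$; slot index, $t=1,\dots,T$ |
| $D$, $y$ | non-EV demand; total demand |
| $\mathcal F_n=\{r_{n,1},\dots,r_{n,A_n}\}$ | feasible charging profiles of EV $n$ |
| $\rho$, $\ell$ | largest charging rate; largest charging length |
| $C_n$ | the common value of $\lVert r_{n,a}\rVert^2$ |
| $C_{(j)}$ | the $j$th largest of $C_1,\dots,C_N$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm |

## I. Introduction

EV charging is a large load that can be moved in time. If it is scheduled well, it fills the overnight valley in demand instead of adding to the peak. With continuously adjustable rates this is a convex problem, which a transformer can solve by exchanging prices and profiles with the EVs [3]. With a fixed rate and no interruption, each EV chooses only a start time, and the problem is NP-hard (see [9] for its complexity and for online algorithms).

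Additive guarantees for the discrete problem are of two kinds. The first comes from equilibrium analysis. Gan, Topcu and Low [1] show that their Algorithm DSC converges almost surely to an equilibrium, and that every equilibrium is within $2\sum_nC_n$ of the optimum. Reference [2] extends this to continuous time. The sub-optimality ratio is $O(1/N)$, and [1] proves no bound on the number of iterations.

The second kind comes from the Shapley–Folkman lemma [4]–[8]. The best estimate of this kind that we know, due to Bonnans *et al.* [7], gives a gap of order $\rho^2\ell\min\{N,T\}$. References [5], [6], [8] give algorithms that attain bounds of Shapley–Folkman type. Such bounds stop growing with $N$, but they deteriorate as the slots are refined. Uniformly in $T$, the ratio is still only $O(1/N)$.

This paper makes three contributions.

First, we give a protocol that replaces the Shapley–Folkman bound $\rho^2TX$, where $X=\ell\min\{N,T\}/T$, by $4\rho^2T\ln(1+X)+\rho^2$. The guarantee holds for every output and for arbitrary rates, lengths and windows. The expected number of iterations is logarithmic in $N$.

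Second, we explain why the protocol uses memory, which DSC does not. Every memoryless protocol that always has an equilibrium has, on some unit-rate instance, an equilibrium with gap $\Omega(TN^{2/3})$.

Third, we show that the logarithm cannot be removed. The convex relaxation loses that much. Under the exponential time hypothesis, every polynomial-time algorithm has worst-case gap $\Omega(\rho^2T\log T/\log\log T)$.

Several tools are borrowed. Wang [5] also follows a cutting-plane search for prices by a recovery step. Udell and Boyd [6] use a random linear objective to leave few agents undecided, and our analysis of it follows the isolation lemma [13]. The rounding adapts the discrepancy methods of Beck and Fiala [10] and especially Larsen [11], where a logarithm arises in the same way. It uses a concavity argument as in pipage rounding [12]. Two of the lower bounds add errors over orthogonal scales, as Roth [14] does, and the hardness result is in the spirit of [15].

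Section II states the problem, and Section III gives the protocol and the theorems. Section IV compares the guarantees on examples, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

We use the model of [1], with $T\ge2$ and $D\ge0$.

- **A1** EV $n$ draws a constant power $\rho_n\le\rho$ while it charges.
- **A2** It charges during $\ell_n\le\ell$ consecutive slots.
- **A3** It may start in any slot for which the whole charge lies between its plug-in time and its deadline.

These data form the specification $S_n$, which only EV $n$ knows. They determine $\mathcal F_n$, and $1\le A_n\le T$. The **optimal discrete charging** problem is

$$\textbf{ODC:}\qquad \text{minimize } L(r):=\Big\|D+\sum_nr_n\Big\|^2\quad\text{subject to } r_n\in\mathcal F_n,\ n=1,\dots,N.$$

Let $L^{\rm ODC}$ be its optimal value. The *sub-optimality gap* is $G(r):=L(r)-L^{\rm ODC}$, and the *sub-optimality ratio* is $R(r):=G(r)/L^{\rm ODC}$.

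For probability vectors $p_n$ on $\mathcal F_n$, write
$$y(p):=D+\sum_{n,a}p_{n,a}r_{n,a},\qquad L(p):=\|y(p)\|^2.$$
The relaxation **RLX** minimizes $L(p)$. Its value satisfies $L^{\rm RLX}\le L^{\rm ODC}$, and its optimal total demand $y^*$ is unique.

*Remark 1:* Theorems 1 and 2 hold with the same proofs if the profiles of each EV are time shifts of a nonnegative unimodal pattern with peak at most $\rho$ and length at most $\ell$. Ramping and tapering are therefore covered. All lower bounds use A1–A3 with unit rates.

## III. Algorithm

### A. Information Flow Pattern

Iteration $k$ consists of two exchanges.

- **F1** The transformer broadcasts one signal $d^k$ to all EVs.
- **F2** Each EV $n$ reports one profile $r_n^k\in\mathcal F_n$.

*Definition 1:* An algorithm is *memoryless* if $d^k=f(D,r^{k-1})$ and $r_n^k=g(d^k,S_n,r_n^{k-1})$ for fixed maps $f$ and $g$, which may use fresh randomness. A feasible $r$ is an *equilibrium* if $r^{k-1}=r$ implies $r^k=r$ with probability one.

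This is the class considered in [1], and DSC belongs to it.

### B. Algorithms With and Without Memory

Reference [1] shows that a memoryless algorithm needs randomness to spread out identical EVs. Randomness is not enough for a logarithmic guarantee at all equilibria.

**Proposition 1:** *Suppose that a memoryless algorithm has an equilibrium on every instance. For every integer $k\ge2$, there is a unit-rate instance with $N=(40k)^3$ and $T=4N^4$ on which it has an equilibrium $r^e$ with*
$$G(r^e)\ge (k^2-1)T/2=\Omega(TN^{2/3}).$$

*Proof:* See Appendix A. □

Like Theorem 4 of [1], the proposition concerns the worst equilibrium. It does not say how likely that equilibrium is to be reached.

### C. A Stochastic Algorithm

The protocol searches for a price at which almost every EV has a clear favorite start time. Small private random offsets ensure that few EVs remain undecided. Their start times are then chosen jointly, so that the rounding errors largely cancel.

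The price search uses the following result.

**Cutting-plane theorem** (Vaidya [16]): *Let $Q\subset\mathbb R^T$ be a cube of side $s$, and let $0<\eta\le s/3$. There is a deterministic procedure that proposes points $d^1,\dots,d^K\in Q$ and receives an arbitrary nonzero vector $\xi^k$ after each $d^k$. It stops with $K=O(T\log(Ts/\eta))$, and then*
$$\{x\in Q:\ \langle \xi^k,x-d^k\rangle\ge0\text{ for all }k\}$$
*contains no ball of radius $\eta$. It uses a number of arithmetic operations polynomial in $T$ and $\log(s/\eta)$.*

Fix $0<\epsilon\le\rho^2$. The transformer knows $D$, $N$ and $\rho$, and announces $N$ and $\epsilon$. Set
$$\delta:=\frac{\epsilon}{12N^2T},\qquad \eta:=\frac{\delta^2}{2N\rho^3T^2},$$
$$Q_0:=D+[0,N\rho]^T,\qquad Q:=D+[-N\rho,2N\rho]^T.$$
Each broadcast is a vector in $\mathbb R^T$ with a label that names the current step.

**Price-and-Round Charging (PRC) Algorithm:**

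1) *Offsets.* EV $n$ draws $\theta_{n,1},\dots,\theta_{n,A_n}$ independently and uniformly from $\{3\delta i: i=0,\dots,2NT-1\}$. Its cost for profile $a$ at price $d$ is $c_{n,a}(d):=\langle d,r_{n,a}\rangle+\theta_{n,a}$.

2) *Price search.* The transformer runs the cutting-plane procedure on $Q$. It broadcasts $d^k$, each EV reports a cheapest profile $r_n^k$, and the transformer sets $\xi^k:=D+\sum_nr_n^k-d^k$. If $\xi^k=0$, the search ends with $\hat d:=d^k$. Otherwise it ends with $\hat d:=\sum_k\beta_kd^k$, where the probability vector $\beta$ minimizes
$$\max_{x\in Q_0}\sum_k\beta_k\langle\xi^k,x-d^k\rangle.\tag{1}$$

3) *Shortlists.* The transformer broadcasts $\hat d$, and EV $n$ forms
$$\mathcal A_n:=\{a: c_{n,a}(\hat d)\le\min_bc_{n,b}(\hat d)+\delta\}.$$
For $T+1$ iterations it reports these profiles one at a time, repeating the last one when the list runs out.

4) *Test.* For each EV, subtract its first reported profile from each of its other distinct reported profiles. If these differences, taken over all EVs, are linearly dependent, return to step 1.

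5) *Rounding.* The transformer minimizes $L(p)$ over the $p$ supported on the shortlists. It rounds the minimizer to a schedule $r^{\rm out}$ by Lemma 2 of Appendix B.

6) *Agreement.* The transformer broadcasts a vector $\mu$ with $\langle\mu,r_{n,a}-r_n^{\rm out}\rangle=1$ for all shortlisted $r_{n,a}\ne r_n^{\rm out}$. Each EV adopts the shortlisted profile that minimizes $\langle\mu,\cdot\rangle$, which is $r^{\rm out}_n$.

The entries of each difference in step 4 sum to zero. So if the test is passed, no list was truncated and
$$\sum_n(|\mathcal A_n|-1)\le T-1.\tag{2}$$
The independence of the differences does not depend on which member of each list is subtracted. Hence $\mu$ exists.

*Remark 2:* Problem (1) is a linear program in $K+T$ variables. By (2), step 5 involves at most $T-1$ EVs and fewer than $2T$ variables. Apart from reading and adding the reports, the transformer therefore works on problems whose size depends only logarithmically on $N$.

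Call one pass through steps 1–4 an *epoch*.

**Theorem 1:** *An epoch takes $O(T\log(NT\rho^2/\epsilon))$ iterations and passes the test with probability at least $1/2$. Hence PRC stops almost surely, after $O(T\log(NT\rho^2/\epsilon))$ iterations in expectation.*

*Proof:* See Appendix C. □

To state the main result, define
$$\omega_j:=\min\Big\{C_{(j)},\frac{4\rho^2T}{j+2}\Big\},\qquad m:=\min\{N,\lfloor T/2\rfloor\},\qquad B:=\sum_{j=1}^m\omega_j.$$

**Theorem 2:** *Every output of PRC satisfies $L(r^{\rm out})\le L^{\rm RLX}+B+\epsilon$. In particular,*
$$G(r^{\rm out})\le B+\epsilon\le4\rho^2T\ln\Big(1+\frac{\ell\min\{N,T\}}{T}\Big)+\epsilon.\tag{3}$$
*The same bounds hold for $\|D+\sum_nr_n^{\rm out}-y^*\|^2$.*

*Proof:* See Appendix D. □

Both $B$ and $\epsilon$ are at most $\sum_nC_n$. So $B+\epsilon$ never exceeds the bound $2\sum_nC_n$ of [1, Theorem 4].

**Corollary 1:** *If the average energy request of the EVs is at least $\chi\rho T$, with $\chi>0$, then*
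$$R(r^{\rm out})\le\frac{4\ln(1+\min\{N,\ell\})+1}{\chi^2N^2}.$$

*Proof:* See Appendix D. □

Refining the slots does not change $\chi$. For equal rates and four hours of charging per day, $\chi=1/6$.

*Remark 3:* The output need not be a Nash equilibrium. If one is wanted and $N\ge2$, DSC can be started from $r^{\rm out}$. By [1, Appendices C–F], DSC reaches a Nash equilibrium almost surely, and $L$ is a bounded supermartingale along the way. That equilibrium therefore satisfies (3) in expectation.

### D. Tightness

Theorem 2 compares a schedule with RLX, as do the bounds of [1] and [7]. No such comparison can improve (3) by more than a constant factor.

**Theorem 3:** *For all positive integers $H$, $s$ and $J$, there is a unit-rate instance with $T=Hs4^J$, $\ell=s4^J/2$ and $N=H(4^J-1)/3$ such that*
$$L^{\rm ODC}-L^{\rm RLX}\ge \frac{JT}4\ge\frac1{23}\cdot4T\ln\Big(1+\frac{\ell\min\{N,T\}}T\Big).$$

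*Proof:* See Appendix E. □

An algorithm could avoid the relaxation, but it would gain little even if it were centralized. The exponential time hypothesis (ETH) [18] implies that 3SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 4:** *Consider ODC with unit rates and integer $D$.*

*(a) Unless P = NP, there is no constant $C$ for which a polynomial-time algorithm guarantees $G\le CT$.*

*(b) There is a constant $c>0$ such that, under ETH, no polynomial-time algorithm guarantees $G\le cT\ln T/\ln\ln T$ for all large $T$.*

*Both statements extend to bounded-error randomized algorithms under the randomized versions of the hypotheses.*

*Proof:* See Appendix F. □

## IV. Case Studies

This section evaluates proved bounds. We have not simulated PRC, and its iteration bound is far above the 20 iterations that suffice for DSC in the experiments of [1].

### A. Overnight Charging

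Take equal rates and four hours of charging in a 24-hour horizon, as in [1]. The table lists gap bounds in units of $\rho^2T$, without the term $\epsilon$. The Shapley–Folkman column is $m\rho^2\ell$, the bound obtained if only the first term of each $\omega_j$ is kept.

| Slot length | $N$ | Bound of [1] | Shapley–Folkman | $B$ |
|---|---|---|---|---|
| 15 min | 100 | 33.3 | 8.0 | 6.6 |
| 15 min | 240 | 80.0 | 8.0 | 6.6 |
| 1 min | 240 | 80.0 | 40.0 | 12.8 |
| 1 min | 1000 | 333.3 | 120.0 | 17.2 |

### B. A Poor Equilibrium of DSC

A sharper analysis of the equilibria of DSC cannot give a ratio $o(1/N)$ uniformly in $T$. Take unit rates, $N=\ell=2q$ and $T=2N$. Label the slots by the half-integers $x$ with $|x|<N$, and let $\phi_s$ be the indicator of $|x-s|<q$.

For $s=0,\dots,q-1$, place one EV at center $s$ with allowed centers $[-s-1,s]$, and one at center $-s$ with allowed centers $[-s,s+1]$. Choose $D\ge0$ so that the total demand is $y(x)=2N-|x|$. Then $\langle y,\phi_s\rangle$ is a constant minus $s^2$.

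Moving an EV of the first kind from $s$ to $s'$ changes $L$ by $2(s-s')(s+s'+1)\ge0$, and the second kind is symmetric. So the schedule is a Nash equilibrium, and hence an equilibrium of DSC [2].

Moving all EVs to the far ends of their windows changes $y$ by $\phi_q+\phi_{-q}-2\phi_0$, and changes $L$ by $-4q^2+4q$. Thus this equilibrium has
$$G\ge N(N-2),\qquad R\ge\frac{N-2}{8N^2}.$$
On the same instance, every output of PRC has $G\le8N\ln(1+N/2)+1$.

## V. Conclusions

Fixed-rate, uninterrupted charging costs at most a logarithmic amount per slot relative to the convex relaxation, and this order is attained. A protocol with memory finds such a schedule in a number of iterations logarithmic in the fleet size. No memoryless protocol that always has an equilibrium gives this guarantee at all of its equilibria. The factor $\log\log T$ between Theorems 2 and 4(b) remains open.

## References

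[1] L. Gan, U. Topcu and S. H. Low, "Stochastic distributed protocol for electric vehicle charging with discrete charging rate," in *Proc. IEEE PES General Meeting*, 2012.

[2] L. Gan, U. Topcu and S. H. Low, "Distributed load balancing with nonconvex constraints: A randomized algorithm with application to electric vehicle charging scheduling," arXiv:1401.7604, 2014.

[3] L. Gan, U. Topcu and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Systems*, vol. 28, 2013.

[4] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[5] M. Wang, "Vanishing price of decentralization in large coordinative nonconvex optimization," *SIAM J. Optimization*, vol. 27, 2017.

[6] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[7] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

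[8] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach, "Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints," arXiv:2602.06637, 2026.

[9] F.-H. Liu, H.-H. Liu and P. W. H. Wong, "Non-preemptive scheduling in a smart grid model and its implications on machine minimization," *Algorithmica*, vol. 82, 2020.

[10] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.

[11] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees," arXiv:1711.02860, 2017.

[12] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combinatorial Optimization*, vol. 8, 2004.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

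[14] K. F. Roth, "On irregularities of distribution," *Mathematika*, vol. 1, 1954.

[15] M. Charikar, A. Newman and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. SODA*, 2011.

[16] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming*, vol. 73, 1996.

[17] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

[18] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Computer and System Sciences*, vol. 62, 2001.

[19] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. and Math. Phys.*, vol. 20, 1980.

## Appendix

An EV is *early* if it uses its first allowed start and *late* if it uses its last. In an *end schedule* every EV is early or late. The all-ones vector is $\mathbf 1$.

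### A. Proof of Proposition 1

*The instances.* Let $q=40k$, $N=q^3$, $w=N^4$, $T=4w$ and $M=TN^2$. Split the EVs into $q$ groups of size $q^2$. Put $h_n=i/40$ for $n$ in group $i$, so that $0<h_n\le k$.

With its *full window*, EV $n$ may occupy the slots $(n+u,\,2w+Nn+u]$ for $u=0,\dots,w$. We consider instances in which each EV either has its full window or is *pinned*, by a tight window, to $u=0$ or to $u=w$. Early and late refer to the full window.

Mark the points $n$, $w+n$, $2w+Nn$ and $3w+Nn$ for all $n$. Define $P$ on $\{0,\dots,T\}$ by:

- $P(3w+Nn)=wh_n$, and $P=0$ at the other marked points;
- $P=-M$ at unmarked points up to $2w$, and $P=M$ at unmarked points beyond $2w$.

Let $\pi(t)=P(t)-P(t-1)$. Then $\langle\pi,r_n\rangle=P(2w+Nn+u)-P(n+u)$, which is $0$ for $u=0$ and $wh_n$ for $u=w$.

For every other $u$ it is at least $M$, because one of the two points is unmarked. Indeed, if $n+u$ is marked, then $u<N$ or $w-u<N$. If $2w+Nn+u$ is also marked, then $N$ divides $u$ in the first case and $w-u$ in the second. So $u\in\{0,w\}$.

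Let $\bar y$ be the average of the all-early and all-late EV loads. All instances use $D=c\mathbf 1+\pi-\bar y$, with $c$ large enough that $D\ge0$. With $e=\sum_nr_n-\bar y$ we have $\langle\mathbf 1,e\rangle=0$, so
$$L(r)=\text{const}+2\sum_n\langle\pi,r_n\rangle+\|e\|^2.$$
Since $0\le\|e\|^2\le M$, a schedule that is not an end schedule has gap at least $M$.

Encode an end schedule by $z\in\{0,1\}^N$, where $1$ means late. Its *level* is $x=\sum_nz_n-N/2$. The vector $e$ agrees with $x(\mathbf 1_{(2w,3w]}-\mathbf 1_{(0,w]})$ outside at most $4N^2$ slots, and the entries of both vectors are at most $N/2$ in absolute value. Hence
$$|L(z)-\text{const}-2w\varphi(z)|\le w,\qquad\text{where }\varphi(z):=x^2+\sum_nh_nz_n.\tag{4}$$

*Content EVs.* Call EV $n$ *content* at $z$ if, given its full window, it stays put with probability one when the last reports are $z$. This does not depend on the other windows, because the signal depends only on $D$ and $z$.

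Suppose that all equilibria of all these instances have gap below $2w(k^2-1)$. Two facts follow.

(i) Flipping any set of EVs that are content at $z$ lowers $\varphi$ by less than $k^2$. To see this, give the content EVs their full windows and pin the others. Then $z$ is an equilibrium, and (4) applies.

(ii) If two end schedules differ only in EV $n$, then $n$ is content at one of them. To see this, pin all other EVs. An equilibrium exists, and it must be an end schedule.

*Counting.* For $z$ uniform on level $x$, let $a_x$ be the expected fraction of late EVs that are content. Let $b_x$ be the same for early EVs. By (ii), $b_x+a_{x+1}\ge1$.

By (i), fewer than $k$ late EVs are content at level $k$, and fewer than $k$ early EVs are content at level $-2k$. So $a_k,b_{-2k}\le2k/N$. Summing over $x=-2k,\dots,k-1$ gives
$$\sum_{-2k<x<k}(a_x+b_x-1)\ge1-4k/N.\tag{5}$$

Now fix $z$. Let $i$ be the least index such that groups $1,\dots,i$ contain at least $q^2$ content early EVs, or $i=q$ if there is none. The groups before $i$ contain fewer than $q^2$ content early EVs. The groups after $i$ contain fewer than $q^2$ content late EVs. Otherwise, flipping $q^2$ EVs of each kind would keep $x$ fixed and lower $\varphi$ by at least $q^2/40\ge k^2$.

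Let $Z_j$ count the late EVs of group $j$. The number of content EVs is then at most
$$3q^2+\sum_j\max\{Z_j,q^2-Z_j\}=3q^2+N/2+\sum_j|Z_j-q^2/2|.$$
On level $x$, $Z_j$ is hypergeometric with mean $q^2/2+x/q$ and variance at most $q^2/4$. Taking expectations gives
$$\tfrac N2(a_x+b_x)-|x|\le \tfrac N2+\tfrac72q^2+|x|.$$
Hence $a_x+b_x-1\le8/q$ for $|x|\le2k$. The left side of (5) is therefore at most $24k/q=3/5$, a contradiction. □

### B. Rounding

**Lemma 1:** *Take $j$ distinct EVs, and let $v_i$ be a difference of two profiles of the $i$th one. There is a nonzero $\alpha\in\mathbb R^j$ with $\|\sum_i\alpha_iv_i\|^2\le2\omega_j\|\alpha\|^2$.*

*Proof:* One of these EVs has $C_n\le C_{(j)}$. Profiles are nonnegative, so its difference has squared norm at most $2C_{(j)}$. This settles the case $\omega_j=C_{(j)}$.

For the other case, view vectors as step functions on $[0,T]$, and write $V\alpha=\sum_i\alpha_iv_i$. Cut $[0,T]$ into $q=\lceil j/2\rceil$ intervals of equal length. Let $\Pi$ be the orthogonal projection that averages over each interval.

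The oscillation of $v_i$ on one interval is at most $2\rho$. The oscillations sum to at most the total variation of $v_i$, which is at most $4\rho$. A function with oscillation $o$ has variance at most $o^2/4$, so
$$\|v_i-\Pi v_i\|^2\le\frac Tq\cdot\frac{2\rho\cdot4\rho}4=\frac{2\rho^2T}q.$$

Each $v_i$ has integral zero, so $\Pi V$ has rank at most $q-1$. Let $\alpha^1,\dots,\alpha^j$ be the columns of the orthogonal projector onto $\ker\Pi V$. Multiplication by an orthogonal projector does not increase the Frobenius norm. Therefore
$$\sum_i\|\alpha^i\|^2\ge j-q+1,\qquad\sum_i\|V\alpha^i\|^2=\sum_i\|(V-\Pi V)\alpha^i\|^2\le\frac{2\rho^2Tj}q.$$
Since $q(j-q+1)\ge j(j+2)/4$, some nonzero column satisfies $\|V\alpha^i\|^2\le\frac{8\rho^2T}{j+2}\|\alpha^i\|^2$. □

**Lemma 2:** *If $\sum_n(|\operatorname{supp}p_n|-1)\le T-1$, the procedure below finds in at most $T-1$ steps a schedule $r$ within the supports of $p$ with $L(r)\le L(p)+B$.*

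*Proof:* Let $F$ be the continuous function on $[0,N]$ with $F(0)=0$ and slope $\omega_j$ on $[j-1,j]$. It is nondecreasing and concave. Define
$$U(p):=\sum_n(1-\|p_n\|^2),\qquad\Phi(p):=L(p)+F(U(p)).$$
If $p_n$ has support of size $s$, then $1-\|p_n\|^2\le1-1/s\le(s-1)/2$. So initially $U(p)\le\min\{N,(T-1)/2\}\le m$, and $\Phi(p)\le L(p)+B$.

Suppose that exactly $j\ge1$ EVs have supports of size at least two. For each of them pick two indices $a\ne b$ in its support, and apply Lemma 1 to the differences $r_{n,a}-r_{n,b}$. Let $u$ have entry $\alpha_n$ at $(n,a)$, entry $-\alpha_n$ at $(n,b)$, and zeros elsewhere.

The feasible points $p+\tau u$ form a bounded segment with $p$ in its interior. The procedure moves to the endpoint with the smaller value of $\Phi$. This removes at least one index from the supports.

The move does not increase $\Phi$. Since $U(p)<j$, the right derivative $\kappa$ of $F$ at $U(p)$ is at least $\omega_j$. By concavity of $F$,
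$$\Phi(p+\tau u)\le L(p+\tau u)+F(U(p))+\kappa\big(U(p+\tau u)-U(p)\big),$$
with equality at $\tau=0$. The right side is a polynomial in $\tau$ of degree at most two, and its coefficient of $\tau^2$ is $\|V\alpha\|^2-2\kappa\|\alpha\|^2\le0$. So it is at most $\Phi(p)$ at one of the endpoints.

After at most $T-1$ steps all supports are singletons. Then $U=0$ and $\Phi=L$. □

On rational data the procedure takes polynomial time, since each step applies to $p$ a linear map whose entries have size polynomial in the profile data. RLX is solvable in polynomial time [19], and a basic solution of $y(p)=y^*$ meets the support condition. So the bound $B$ is also attained by a deterministic polynomial-time algorithm, the class to which Theorem 4 applies.

### C. Proof of Theorem 1

Fix the offsets of one epoch. Among the minimizers of
$$L(p)+2\langle\theta,p\rangle,\tag{6}$$
let $p^\theta$ have minimal support, and put $d^\theta=y(p^\theta)\in Q_0$. The squared norm is strictly convex, so all minimizers have the same total demand. By first-order optimality, $p^\theta_n$ is supported on minimizers of $a\mapsto c_{n,a}(d^\theta)$.

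**Lemma 3:** *For every $\theta$, we have $\operatorname{supp}p_n^\theta\subseteq\mathcal A_n$. Moreover, every $a\in\mathcal A_n$ satisfies $c_{n,a}(d^\theta)\le\min_bc_{n,b}(d^\theta)+2\delta$.*

*Proof:* The reports $r^k$ minimize the total cost at price $d^k$, and $p^\theta$ minimizes it at price $d^\theta$. Add the two inequalities that compare them. The offsets cancel, leaving $\langle d^\theta-d^k,\,D+\sum_nr_n^k-d^\theta\rangle\ge0$. Equivalently,
$$\langle\xi^k,d^\theta-d^k\rangle\ge\|d^\theta-d^k\|^2.\tag{7}$$
If some $\xi^k=0$, this gives $\hat d=d^\theta$.

Otherwise, note that $\|\xi^k\|\le\Lambda:=2N\rho\sqrt T$. No $x\in Q_0$ satisfies $\langle\xi^k,x-d^k\rangle\ge\Lambda\eta$ for all $k$, because the ball of radius $\eta\le N\rho$ about $x$ would contradict the cutting-plane theorem. By the minimax theorem, the optimal value of (1) is at most $\Lambda\eta$. Taking $x=d^\theta$ and using (7) and convexity,
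$$\|\hat d-d^\theta\|^2\le\sum_k\beta_k\|d^k-d^\theta\|^2\le\Lambda\eta\le\frac{\delta^2}{\rho^2T}.$$

Since $\|r_{n,a}-r_{n,b}\|\le\rho\sqrt T$, each difference $c_{n,a}-c_{n,b}$ changes by at most $\delta$ between $d^\theta$ and $\hat d$. Both claims follow. □

The supports of $p^\theta$ would pass the test. A linear dependence among their differences would give a nonzero direction, feasible with both signs, along which $y$ is constant. The objective (6) is linear along it, and hence constant by optimality. Moving to the boundary would shrink the support, contrary to minimality.

It remains to show that the shortlists equal these supports with probability at least $1/2$. Fix $(n,a)$ with $A_n\ge2$. Let $\tilde d$ be the optimal total demand of (6) under the extra constraint $p_{n,a}=0$, and put
$$\tau:=\min_{b\ne a}c_{n,b}(\tilde d)-\langle\tilde d,r_{n,a}\rangle.$$
Neither $\tilde d$ nor $\tau$ depends on $\theta_{n,a}$.

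Suppose that $a\in\mathcal A_n$ and $p^\theta_{n,a}=0$. Then $p^\theta$ also solves the constrained problem, so $d^\theta=\tilde d$. Some $b\neq a$ is cheapest at this price, so Lemma 3 gives $\tau\le\theta_{n,a}\le\tau+2\delta$. This interval contains at most one of the $2NT$ equally likely values of $\theta_{n,a}$. A union bound over at most $NT$ pairs bounds the failure probability by $1/2$.

An epoch has at most $K+T+1$ iterations, with $K=O(T\log(3TN\rho/\eta))=O(T\log(NT\rho^2/\epsilon))$. Epochs are independent, so their expected number is at most two. □

### D. Proofs of Theorem 2 and Corollary 1

All offsets lie in $[0,\epsilon/(2N)]$. Comparing $p^\theta$ with a solution of RLX in (6) gives $L(p^\theta)\le L^{\rm RLX}+\epsilon$. By Lemma 3, $p^\theta$ is feasible for the minimization in step 5. By (2), Lemma 2 applies to the minimizer. Hence $L(r^{\rm out})\le L^{\rm RLX}+\epsilon+B$.

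Every feasible total demand $y$ has $\langle y^*,y-y^*\rangle\ge0$. So $\|y-y^*\|^2\le\|y\|^2-L^{\rm RLX}$, which gives the bound on the deviation from $y^*$.

With $X=\ell\min\{N,T\}/T$,
$$B\le\rho^2\int_0^{\min\{N,T\}}\min\{\ell,4T/u\}\,du=\rho^2T\int_0^X\min\{1,4/u\}\,du.$$
The last integral equals $X$ if $X\le4$, and $4\ln(eX/4)$ otherwise. In both cases it is at most $4\ln(1+X)$. This proves Theorem 2.

For the corollary, $D\ge0$ and the Cauchy–Schwarz inequality give $L^{\rm ODC}\ge(\chi\rho TN)^2/T$. Divide (3) by this, and use $X\le\min\{N,\ell\}$ and $\epsilon\le\rho^2T$. □

### E. Proof of Theorem 3

A *gadget* consists of unit-rate EVs on $b$ slots, a price $\pi\in\mathbb Z^b$ and a target $\bar y\in\mathbb R^b$. The *error* of a schedule is $e=\sum_nr_n-\bar y$. We require:

- **G1** $\langle\mathbf 1,\pi\rangle=0$, and $\langle\mathbf 1,e\rangle=\langle\pi,e\rangle=0$ for every end schedule.
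- **G2** The first and last starts of each EV are at least two slots apart and have the same price $\langle\pi,r_n\rangle$. Every start between them has a strictly higher price.

Let $\gamma$ be the minimum of $\|e\|^2$ over end schedules, and let $E$ be an upper bound on $\|e\|_\infty$ over them.

**Lemma 4:** *For a gadget and positive integers $H,s,J$, the construction below gives a unit-rate instance with $T=Hsb^J$ and an explicit number $L_0$ such that $L^{\rm ODC}=L_0+JT\gamma/b$.*

*Proof:* For each level $j=1,\dots,J$, put $s_j=sb^{j-1}$ and tile the horizon with blocks of $bs_j$ slots. In each block place a copy of the gadget in which every slot is stretched to $s_j$ slots. Its EVs may start in any slot allowed by their stretched windows.

Let $\hat\pi$ and $\hat y$ be the sums of the prices and targets of all copies. Set $M=bJE$ and $D=c\mathbf 1+M\hat\pi-\hat y$, with $c$ the least integer for which $D\ge0$. With $L_0=\|c\mathbf 1+M\hat\pi\|^2$ and $e=\sum_nr_n-\hat y$,
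$$L(r)=L_0+2M\langle\hat\pi,e\rangle+\|e\|^2.\tag{8}$$

*End schedules.* The level-$j$ parts of the price and of the error are constant on stretched slots, and they sum to zero on each level-$j$ block. Such a block is one stretched slot of level $j+1$, so parts from different levels are orthogonal. Thus $\langle\hat\pi,e\rangle=0$ by G1, and $\|e\|^2$ is a sum over the copies. Its minimum is
$$\sum_{j=1}^J\frac T{bs_j}\,s_j\gamma=\frac{JT\gamma}b.$$

*Other schedules.* Consider an EV of level $j$. Higher-level prices are constant on its window. Each lower-level price has mean zero and a period that divides the charging length, so it contributes nothing at any start.

Its own-level price, as a function of the start, is the linear interpolation of $s_j$ times the gadget prices. Suppose that it starts $u_n$ slots from the nearer end, so that $u_n\le bs_j/2$. By G2 and integrality, it pays at least $\min\{u_n,s_j\}\ge2u_n/b$ more than at that end.

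Move every EV to its nearer end, obtaining $\tilde r$ with error $\tilde e$. Then $\|e-\tilde e\|_1\le2\sum_nu_n$ and $\|\tilde e\|_\infty\le JE$. By (8) and $\|e\|^2\ge\|\tilde e\|^2+2\langle\tilde e,e-\tilde e\rangle$,
$$L(r)-L(\tilde r)\ge\Big(\frac{4M}b-4JE\Big)\sum_nu_n=0.$$
So some end schedule is optimal. □

For Theorem 3, take $b=4$ and one EV of length two whose window is all four slots. Let $\pi=(-1,1,1,-1)$ and $\bar y=\frac12\mathbf 1$. The three starts have prices $0,2,0$, and the two end schedules have errors $\pm\frac12(1,1,-1,-1)$. So G1 and G2 hold, and $\gamma=1$.

Lemma 4 gives the stated $T$, $\ell$ and $N$, with $L^{\rm ODC}=L_0+JT/4$. Mixing early and late equally for every EV gives $e=0$, so $L^{\rm RLX}\le L_0$. The last inequality of the theorem follows from $1+\ell N/T\le4^J$ and $16\ln4<23$. □

### F. Proof of Theorem 4

We use Petrank's theorem on bounded three-dimensional matching [17]. There are constants $\Delta\in\mathbb N$ and $\zeta>0$ and a polynomial-time reduction from 3SAT with the following output: sets $X_1,X_2,X_3$ of equal size $q$, and triples $\mathcal H\subseteq X_1\times X_2\times X_3$, with each element in at most $\Delta$ triples. If the formula is satisfiable, there are $q$ disjoint triples. Otherwise there are at most $(1-\zeta)q$.

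Add a copy $X_4$ of $X_3$, and extend each triple by the copy of its third element.

*Cells.* The gadget is made of cells of two slots, arranged in a left part followed by a right part. Each cell has a class $i\in\{1,2,3,4\}$.

- Each $h\in\mathcal H$ has a private cell $(h,i)$ of each class $i$. Cells $(h,1),(h,2)$ are consecutive on the left, and $(h,3),(h,4)$ are consecutive on the right.
- Each element of $X_i$ has a cell of class $i$. It is on the right for $i=1,2$ and on the left for $i=3,4$.

Thus $b=8(|\mathcal H|+q)\le8(\Delta+1)q$. In classes 1 and 4, the price is $(-2,0)$ on left cells and $(0,-2)$ on right cells. In classes 2 and 3, it is $(0,2)$ on left cells and $(2,0)$ on right cells. All classes have equally many cells, so the prices sum to zero.

*EVs.* Let $I$ be a left interval and $I'$ a right interval of the same size. A *switch* between them is an EV of length $\min I'-\min I$ whose window runs from $\min I$ to $\max I'$. Its late profile minus its early profile is $\mathbf 1_{I'}-\mathbf 1_I$.

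Each $h$ has a *main* switch between $(h,1)\cup(h,2)$ and $(h,3)\cup(h,4)$. For each $i$ it also has a *wire*, which is a switch between $(h,i)$ and the cell of its $i$th element. Relative to the first start, the successive starts of a wire cost $0,2,0$, and those of a main switch cost $0,4,4,4,0$. So G2 holds.

*Errors.* Let $(\sigma_1,\dots,\sigma_4)=(-1,-1,1,1)$. The target is the load with all main switches early and all wires late, plus $\sigma_i$ on each element cell of class $i$.

Let $z_h$ indicate that the main switch of $h$ is late, and let $z_{h,i}$ indicate that its $i$th wire is early. The error of an end schedule is constant on each cell. It equals
$$\sigma_i(z_h-z_{h,i})\ \text{ on }(h,i),\qquad\sigma_i\Big(\sum_{h\ni x}z_{h,i}-1\Big)\ \text{ on the cell of }x\in X_i.$$
Over the cells of class $i$, these values sum to $\sigma_i(\sum_hz_h-q)$. The vector $\sigma$ is orthogonal to $(1,1,1,1)$ and to the total cell prices $(-2,2,2,-2)$. So G1 holds, and we may take $E=\Delta$.

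If there are $q$ disjoint triples, set $z_h=z_{h,i}=1$ exactly for those. This gives $\gamma=0$.

Conversely, suppose that $\beta$ cells have nonzero error, and call them bad. Call $h$ *clean* if $z_h=1$ and none of its four private cells and four element cells is bad. All wires of a clean triple are early, so clean triples are disjoint.

If the cell of $x\in X_1$ is not bad, exactly one $h\ni x$ has $z_{h,1}=1$. This $h$ is clean unless one of its eight cells is bad. Each bad cell accounts for at most $\Delta$ elements of $X_1$, so at least $q-\Delta\beta$ triples are clean. For an unsatisfiable formula we obtain $\beta\ge\zeta q/\Delta$. The errors are integers, so
$$\gamma/b\ge c_1:=\frac{\zeta}{4\Delta(\Delta+1)}.$$

*Amplification.* Apply Lemma 4 with $H=s=1$. The instance has $T=b^J$ and integer $D$. Both the instance and $L_0$ can be computed from the gadget in time polynomial in $T$. A satisfiable formula gives $L^{\rm ODC}=L_0$, and an unsatisfiable one gives $L^{\rm ODC}\ge L_0+c_1JT$. Any schedule with gap below $c_1JT$ therefore decides the formula.

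For (a), take a constant $J>C/c_1$. The reduction then runs in polynomial time.

For (b), let the formula have $\nu$ variables, so that $b\le\nu^\kappa$ for a constant $\kappa$. Take $J=\lceil\sqrt\nu\rceil$. Then $\ln T\le\kappa J\ln\nu$ and $\ln\ln T\ge\frac12\ln\nu$, so $\ln T/\ln\ln T\le2\kappa J$. With $c=c_1/(3\kappa)$, the supposed algorithm decides 3SAT in time $2^{O(\sqrt\nu\log\nu)}$, contrary to ETH.

The reductions are deterministic, so they apply equally to bounded-error algorithms. □
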